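\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\K}{\mathcal K}
\newcommand{\N}{\mathcal N}
\newcommand{\I}{\mathcal I}
\newcommand{\W}{\mathcal W}
\newcommand{\El}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\bu}{\mathbf u}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{The Price of Choosing the Kernel in\\ Spectral Regularized Two-Sample Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
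Spectral regularized two-sample tests are minimax optimal on general domains once a kernel has been fixed. Their guarantees extend to a data-driven choice of kernel only when the candidates form a finite set. We determine the cost of this choice for the standard infinite families, with no assumption on dimension or densities. First, we show that the bandwidth of a Gaussian, Laplacian, Mat\'ern or rational quadratic kernel can be searched over all of $(0,\infty)$ with no loss in the separation rate. Second, we construct one test that competes with all radial kernels at once, at the cost of a factor $(\log n)^{1/4+o(1)}$ in the sample size $n$. Third, we prove that the exponent $1/4$ is optimal, and that searching over two bandwidths instead of one costs $\sqrt{\log n}$. All the tests have finite-sample level $\alpha$. The upper bounds rest on a monotonicity principle: as the bandwidth shrinks, the regularized smoother can move only by increasing its effective dimension.
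\end{abstract}

\section{Introduction}
Let $X_1,\dots,X_N$ and $Y_1,\dots,Y_M$ be independent samples from distributions $P$ and $Q$ on a measurable space $\mathcal X$, and consider testing $H_0:P=Q$. Put $n=\min(N,M)$, $R=(P+Q)/2$ and $u=dP/dR-1$. The quantity $\rho^2=\|u\|^2_{L^2(R)}$ is within a factor of two of the squared Hellinger distance. A bounded kernel $K$ defines a centered integral operator $\T_K$ on $L^2(R)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. When $u$ lies in a ball of the range of $\T_K^\theta$, $\theta\ge\frac12$, and $\lambda_i\asymp i^{-\beta}$, \citet{HSL} proved that the smallest detectable $\rho^2$ has order $n^{-4\theta\beta/(4\theta\beta+1)}$. The maximum mean discrepancy (MMD) test misses this rate, and whitening the mean embeddings by a regularized covariance operator attains it.

Both the test and the alternatives in this theory are tied to $K$, and a practitioner rarely knows which kernel suits the data. \citet[Section 4.5]{HSL} single this out as the central difficulty. They formalize it as testing against a union of alternatives over a family $\K$, which we write as
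\[
\mathcal P_\Delta(\K)=\bigcup_{K\in\K}\Big\{(P,Q):\ \|\T_K^{-\theta}u\|_{L^2(R)}\le1,\ \ \lambda_i(\T_K)\le i^{-\beta}\ \text{for all }i,\ \ \rho^2\ge\Delta\Big\}.
\]
Let $\Delta^*(\K)$ be the infimum of those $\Delta$ for which some level-$\alpha$ test has power at least $1-\delta$ on $\mathcal P_\Delta(\K)$. We say that $\K$ has \emph{price} $b_n$ if
\begin{equation}\label{eq:price}
\Delta^*(\K)\asymp(b_n/n)^{\frac{4\theta\beta}{4\theta\beta+1}}.
\end{equation}
Their Theorem 4.12, which also adapts to $\theta$ and $\beta$, gives $b_n\lesssim\log|\K|\,\log\log n$ by a union bound. This says nothing about the Gaussian or Laplacian kernels of all bandwidths, or about the family of all radial kernels, which are their first three examples. They leave infinite families as an open problem.

Later work on regularized tests also aggregates over finite grids \citep{MS,HS}. For the unregularized MMD, \citet{LY} and \citet{Schrab} adapt to the bandwidth at an iterated-logarithm cost, over Sobolev classes of densities on $\R^d$ with $d$ fixed. There a short grid can be written down in advance. An arbitrary $R$ may have structure on polynomially many length scales, and a union bound over them costs $\sqrt{\log n}$. Uniform bounds over all radial kernels are known for the MMD itself \citep{Sri09,YC}. They use the linearity of the squared MMD in $K$, which regularization destroys, and they do not reflect the effective dimension.

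\subsection*{Contributions}
\emph{(i)} We prove a monotonicity principle for Gram matrices along a scale of kernels (Theorem~\ref{thm:mono}). One consequence is that, on any $n$ points, all radial kernels of complexity at most $D$ share a single space of $O(D\log^4n)$ features (Theorem~\ref{thm:common}).

\smallskip\noindent\emph{(ii)} We show that maximizing the Tikhonov regularized statistic over all bandwidths has price $O(1)$. Adapting to the regularization parameter as well has price $O(\sqrt{\log\log n})$ (Theorem~\ref{thm:band}). This removes the factor $\log|\K|$ from the earlier bound and takes the square root of the other factor. For a single kernel, the order $\sqrt{\log\log n}$ is known from asymptotic goodness-of-fit testing \citep{Ingster,BLY}.

\smallskip\noindent\emph{(iii)} We construct a test for the infinite-dimensional family of all radial kernels, with price $O((\log n)^{1/4}(\log\log n)^{3/2})$ (Theorem~\ref{thm:rad}). The constants in (i)--(iii) do not depend on the domain, its dimension, or $R$.

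\smallskip\noindent\emph{(iv)} We prove lower bounds that give the following prices on $\R^d$ (Theorem~\ref{thm:minimax}).
\begin{center}
\begin{tabular}{ll}
\hline
Family & Price\\
\hline
Gaussian, all bandwidths & $1$\\
Gaussian, all bandwidths and amplitudes & $(\log\log n)^{1/2}$\\
All radial kernels & $(\log n)^{1/4+o(1)}$\\
Gaussian, one bandwidth per coordinate, $d\ge2$ fixed & $(\log n)^{1/2}$\\
\hline
\end{tabular}
\end{center}
In particular, learning the whole radial profile of the kernel is cheaper than learning a second bandwidth.

\section{Definitions \& Notation}
Throughout, $L=\log n$, $\ell=\log\log n$, and $n$ is sufficiently large. The constants $c,C$ may change from line to line. They, and the threshold on $n$, depend only on $\alpha,\delta\in(0,1)$, and on the smoothness and decay parameters where these appear.

Kernels are measurable and positive semidefinite, with separable reproducing kernel Hilbert space $\mathscr H_K$. Candidate kernels satisfy $K(x,x)\le1$. Let $\mathfrak I:\mathscr H_K\to L^2(R)$ map $f$ to $f-\E_Rf$, and let $\T_K=\mathfrak I\mathfrak I^*$. We use two measures of effective dimension,
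\[
\N_K(\lambda)=\sum_i\frac{\lambda_i}{\lambda_i+\lambda}\ \le\ \I_K(\lambda)=\sum_i\log\Big(1+\frac{\lambda_i}\lambda\Big).
\]
Both are $O(\lambda^{-1/\beta})$ if $\lambda_i\le i^{-\beta}$ with $\beta>1$. For $\gamma\le\frac12$ and $P\neq Q$, we say that $(K,\lambda)$ \emph{$\gamma$-resolves} $(P,Q)$ if
\begin{equation}\label{eq:resolve}
\min_{f\in\mathscr H_K}\big\{\|u-\mathfrak If\|_{L^2(R)}^2+\lambda\|f\|^2_{\mathscr H_K}\big\}=\lambda\langle(\T_K+\lambda)^{-1}u,u\rangle\le\gamma\rho^2.
\end{equation}
This says that the Tikhonov discrepancy $\eta_\lambda$ of \citet{HSL} is at least $4(1-\gamma)\rho^2$. Since $\|\T_K\|\le1$, it forces $\lambda\le1$.

Matrices are real and $n\times n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert--Schmidt norms, $\circ$ for the entrywise product, and $\Pi_V$ for the orthogonal projection onto $V$. For $X\succeq0$, put $F(X)=\log\det(I+X)$. This function is increasing, concave and subadditive. The ellipsoid $\El(X)=\{X^{1/2}a:|a|\le1\}$ increases with $X$, and
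\begin{equation}\label{eq:ell}
\El\Big(\sum_kX_k\Big)=\Big\{\sum_kb_kf_k:\ f_k\in\El(X_k),\ \sum_kb_k^2\le1\Big\}.
\end{equation}
A subspace $V$ \emph{captures $X$ at level $\tau$} if $\dist(f,V)^2\le\tau$ for all $f\in\El(X)$, that is, if $\|\Pi_{V^\perp}X\Pi_{V^\perp}\|\le\tau$.

\section{Monotonicity along a scale of kernels}
Let $\psi(x,y)=\|\Psi(x)-\Psi(y)\|^2$, where $\Psi$ is a measurable map from $\mathcal X$ to a separable Hilbert space. Examples on $\R^d$ are $\|x-y\|_2^2$ and $\|x-y\|_1$. By \citet{Schoenberg}, $e^{-\sigma\psi}$ is a kernel for each $\sigma\ge0$. The \emph{radial kernels} are
\[
\K_{\rm rad}=\Big\{\int_{[0,\infty)}e^{-\sigma\psi}\,d\nu(\sigma):\ \nu\ge0\text{ has total mass }|\nu|\le1\Big\}.
\]
We call $(K_t)_{t>0}$ a \emph{scale family} if $K_t(x,x)=1$, $K_t(x,y)$ is continuous in $t$, and for $t<t'$ there is a kernel $K^{t,t'}$ with unit diagonal such that
\[
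K_{t'}(x,y)=K_t(x,y)\,K^{t,t'}(x,y)^2.
\]
\begin{remark}
The Gaussian and Laplacian families $e^{-t\psi}$ are scale families. More generally, let $K_t=\varphi(t\psi)$ with
$\varphi(r)=\exp\{-br-\int_0^\infty(1-e^{-rv})k(v)\,dv/v\}$, where $b\ge0$ and $k\ge0$ is nonincreasing. These $\varphi$ are the Laplace transforms of the self-decomposable laws on $[0,\infty)$ \citep[Section 15]{Sato}. Since $k(v/t')\ge k(v/t)$, the function $(\varphi(t'r)/\varphi(tr))^{1/2}$ is again the Laplace transform of a probability law, so $(K_t)$ is a scale family. Gamma laws give the rational quadratic kernels. Inverse gamma laws, which are self-decomposable \citep{Halgreen}, give the Mat\'ern kernels.
\end{remark}

Fix arbitrary points $z_1,\dots,z_n\in\mathcal X$.

\begin{theorem}[Monotonicity]\label{thm:mono}
Let $(K_t)$ be a scale family, $w>0$, and $A_t=I+w[K_t(z_i,z_j)]_{i,j}$. For $t<t'$ the following hold.

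(i) $\Tr(A_{t'}^{-1}A_t)\le n$. Equivalently, the eigenvalues $y_i$ of $A_{t'}^{-1}A_t$ satisfy
\begin{equation}\label{eq:kl}
\sum_i(y_i-1-\log y_i)\le\log\det A_{t'}-\log\det A_t.
\end{equation}

(ii) $\|A_t^{-1}-A_{t'}^{-1}\|_2^2\le2(v_{t'}-v_t)$, where $v_t=\Tr(I-A_t^{-2})$.
\end{theorem}
\begin{remark}
(i) The number $v_t$ is between one and two times the effective dimension $\Tr(I-A_t^{-1})$. Hence the smoothers $I-A_t^{-1}$ of effective dimension at most $D$ are covered by $O(1/\epsilon^2)$ Hilbert--Schmidt balls of radius $\epsilon\sqrt D$, however many length scales the points have.

(ii) That the effective dimension increases with $t$ follows from the majorization theorem of \citet{BS}. What matters here is that its increments control the movement of the matrix itself. Part (i) is a log-determinant analogue of the entropy gain inequality for quantum channels of \citet{BDW}, and its proof follows the same idea.
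\end{remark}

Write $G_\sigma=[e^{-\sigma\psi(z_i,z_j)}]_{i,j}$ and $G_\mu=\int G_\sigma\,d\mu(\sigma)$. Let $\mathcal M_D$ be the set of measures $\mu$ on $[0,\infty)$ with $|\mu|\le1$ and $F(G_\mu)\le D$.

\begin{theorem}[Common envelope and common features]\label{thm:common}
(i) There is a matrix $H$ with $\max_iH_{ii}\le CL^3$ such that $G_\sigma\preceq H$ for all $\sigma\ge0$.

(ii) For $1\le D\le2n$, one subspace of dimension at most $CDL^4$ captures $G_\mu$ at level $C$ for every $\mu\in\mathcal M_D$.
\end{theorem}

\section{Tests that adapt to the kernel}
\subsection{Test statistic}
Draw independent uniform signs $\eps_1,\dots,\eps_n$. Put $Z_i=X_i$ if $\eps_i=1$ and $Z_i=Y_i$ otherwise; \citet{HSL} use this device to sample from $R$. The pairs $(Z_i,\eps_i)$ are i.i.d., with $Z_i\sim R$ and $\E(\eps_i\mid Z_i)=u(Z_i)$. Define
\[
G_{K,\lambda}=\frac{[1+K(Z_i,Z_j)]_{i,j}}{n\lambda},\qquad S_{K,\lambda}=I-(I+G_{K,\lambda})^{-1},\qquad q_S(\eps)=\eps^\top S\eps-\Tr S.
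\]
Up to scaling, $q_{S_{K,\lambda}}(\eps)$ is the Tikhonov regularized MMD statistic with its diagonal removed and without sample splitting. The constant added to $K$ takes the place of centering.

Given a statistic $T(Z,\eps)$, draw $B\ge2/\alpha$ independent uniform sign vectors $\xi^1,\dots,\xi^B$. The \emph{test based on $T$} rejects if
\[
1+\#\{b:T(Z,\xi^b)\ge T(Z,\eps)\}\le\alpha(B+1).
\]
Under $H_0$ the vectors $\eps,\xi^1,\dots,\xi^B$ are i.i.d.\ given $Z$. The test therefore has level $\alpha$ for every $T$ and every sample size.

\subsection{Adaptation over the bandwidth}
For a scale family, write $S_{t,\lambda}=S_{K_t,\lambda}$, and let $\Lambda$ consist of the powers of two in $[1/n,1]$. With $\sup\emptyset=-\infty$, put
\[
T_{\lambda,D}=\sup_{t:\ \Tr S_{t,\lambda}<D}q_{S_{t,\lambda}},\qquad
T_{\rm ad}=\max_{\lambda\in\Lambda}\ \sup_{t>0}\ \frac{q_{S_{t,\lambda}}}{\sqrt{\ell\Tr S_{t,\lambda}}+\ell}.
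\]
\begin{theorem}[Separation boundary--all bandwidths]\label{thm:band}
There are $\gamma,C>0$, depending only on $\alpha,\delta$, with the following property. Suppose that $(K_t,\lambda)$ $\gamma$-resolves $(P,Q)$ for some $t>0$ and $\lambda\ge16/n$.

(i) If $D\ge C(1+\N_{K_t}(\lambda))$ and $n\rho^2\ge C(\sqrt D+\ell)$, the test based on $T_{\lambda,D}$ has power at least $1-\delta$.

(ii) If $n\rho^2\ge C(\sqrt{\ell\,\N_{K_t}(\lambda)}+\ell)$, the test based on $T_{\rm ad}$ has power at least $1-\delta$.
\end{theorem}

\subsection{Adaptation over all radial kernels}
\begin{theorem}[Separation boundary--all radial kernels]\label{thm:rad}
There are $\gamma,C>0$, depending only on $\alpha,\delta$, and a randomized statistic $T_{\rm rad}$, depending only on $\psi,n,\delta$, with the following property. Suppose that $(K,\lambda)$ $\gamma$-resolves $(P,Q)$ for some $K\in\K_{\rm rad}$ and $\lambda\ge L^4/n$, and that
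\[
n\rho^2\ge C\,L^{1/4}\ell^{3/2}\sqrt{\I_K(\lambda)+L}.
\]
Then the test based on $T_{\rm rad}$ has power at least $1-\delta$.
\end{theorem}
The statistic, defined in \eqref{eq:Trad}, is a maximum of quadratic forms. A space of about $D\sqrt L$ features is shared by all kernels of complexity $D$. Each kernel then needs about $D$ further features, which can be specified in about $\sqrt L$ bits. Both parts have null fluctuations of order $L^{1/4}\sqrt D$, up to powers of $\ell$.

\begin{corollary}[Polynomial decay]\label{cor:poly}
Let $\beta>1$, $\theta>\frac12-\frac1{4\beta}$ and $\Delta=C(b_n/n)^{4\theta\beta/(4\theta\beta+1)}$. Power $1-\delta$ is attained on $\mathcal P_\Delta(\K)$ in each of the following cases:

(i) $\K$ is a scale family and $b_n=1$, by $T_{\lambda,D}$ with $\lambda\asymp\Delta^{1/(2\theta)}$ and $D\asymp\lambda^{-1/\beta}$;

(ii) $\K=\{aK_t:0<a\le1,\ t>0\}$ for a scale family $(K_t)$ and $b_n=\sqrt\ell$, by $T_{\rm ad}$;

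(iii) $\K=\K_{\rm rad}$ and $b_n=L^{1/4}\ell^{3/2}$, by $T_{\rm rad}$.

\noindent The tests in (ii) and (iii) do not use $\theta$ or $\beta$.
\end{corollary}

\begin{corollary}[Exponential decay]\label{cor:exp}
Replace $i^{-\beta}$ by $e^{-\tau i}$ in $\mathcal P_\Delta(\K)$, where $\tau>0$, and let $\theta>\frac12$. Then $\Delta=C\sqrt L/n$ suffices in case (i), with $D\asymp L$, and $\Delta=C\sqrt{L\ell}/n$ suffices in case (ii).
\end{corollary}
These are the ranges of $\theta$ in which \citet{HSL} obtain the corresponding rates for a single kernel without assuming bounded eigenfunctions.

\section{Minimax separation over a family of kernels}
\begin{theorem}[Minimax separation boundary]\label{thm:minimax}
Let $\mathcal X=\R^d$, $\psi=\|x-y\|_2^2$, $N\asymp M$, $\alpha+\delta<1$, $\beta>1$ and $\theta>\frac12-\frac1{4\beta}$. In the sense of \eqref{eq:price}:

(i) $\{e^{-\sigma\psi}:\sigma>0\}$ has price $1$;

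(ii) $\{ae^{-\sigma\psi}:0<a\le1,\ \sigma>0\}$ has price $\sqrt\ell$;

(iii) $\K_{\rm rad}$ has price between $cL^{1/4}$ and $CL^{1/4}\ell^{3/2}$;

(iv) for fixed $d\ge2$, $\{\exp(-\sum_r\sigma_r(x_r-y_r)^2):\sigma\in(0,\infty)^d\}$ has price $\sqrt L$.

\noindent The constants in (i)--(iii) do not depend on $d$.
\end{theorem}
The lower bound in (iii) uses about $L$ length scales, of which the kernel selects about $\sqrt L$. This is the square-root threshold familiar from sparse signal detection \citep{Baraud}.

\section{Discussion}
An isotropic bandwidth is statistically free, and the entire radial profile costs a quarter power of a logarithm. Theorem~\ref{thm:minimax}(iv) shows that this is not explained by counting parameters. It comes from the total order on a scale family.

Several questions remain. (i) A factor $(\log\log n)^{3/2}$ separates the two bounds for $\K_{\rm rad}$. (ii) The statistic $T_{\rm ad}$ needs only one-dimensional searches, but we do not claim that $T_{\rm rad}$ can be computed efficiently. Using the subspaces of Theorem~\ref{thm:common}(ii) in the same proof gives a maximum of $O(L)$ quadratic forms, with price $O(L^2\sqrt\ell)$. (iii) Theorems~\ref{thm:mono} and \ref{thm:common} are deterministic, and may also be useful for kernel selection in regression.

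\section{Proofs}
The lemmas labelled A are proved in the appendix. We use the operator Jensen inequality \citep{Choi}: if $\Phi$ is a positive linear map with $\Phi(I)=I$ and $Y\succ0$, then $\Phi(Y)^{-1}\preceq\Phi(Y^{-1})$ and $\log\Phi(Y)\succeq\Phi(\log Y)$.

For a finite measure $\mu$ on $[0,\infty)$, put
\[
W_\mu(\sigma)=\mu[\sigma,\infty),\qquad \sigma_\mu(v)=\max\{\sigma:W_\mu(\sigma)\ge v\}\quad(0<v\le|\mu|).
\]
Both functions are nonincreasing, and $G_\mu=\int_0^{|\mu|}G_{\sigma_\mu(v)}\,dv$. Let $\W$ be the set of powers of two in $(1/(2n),n]$. It has at most $4L$ elements, and its least element $w_0$ satisfies $\|w_0G_\sigma\|\le1$. A pair $(w,\sigma)$ with $w\in\W$ lies \emph{under} $\mu$ if $w\le W_\mu(\sigma)$.

Put $\phi_w(\sigma)=F(LwG_\sigma)$. This function is continuous, and it is nondecreasing by \eqref{eq:kl}. If $(w,\sigma)$ lies under $\mu$, then $G_\mu$ dominates an average of matrices $wG_{\sigma'}$ with $\sigma'\ge\sigma$. Concavity and monotonicity give
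\begin{equation}\label{eq:under}
\phi_w(\sigma)\le L\,F(wG_\sigma)\le L\,F(G_\mu).
\end{equation}

\subsection{Proof of Theorem \ref{thm:mono}}
Let $\Omega$ be the Gram matrix of $K^{t,t'}$ and $\Phi(Y)=\Omega\circ Y$. The map $\Phi$ is positive by the Schur product theorem. It fixes $I$ and is self-adjoint for the trace inner product. With $A=A_t$ and $A'=A_{t'}$ we have $A'=\Phi^2(A)$. Hence
\begin{equation}\label{eq:key}
\Tr(AA'^{-1})\le\Tr\big(A\,\Phi(\Phi(A)^{-1})\big)=\Tr\big(\Phi(A)\Phi(A)^{-1}\big)=n.
\end{equation}
This proves (i). Note that \eqref{eq:key} holds for any $A\succ0$ and any $A'\succeq\Phi^2(A)$.

For (ii), let $Y=A^{-1}$, $Y'=A'^{-1}$ and $\bar Y=\Phi^2(Y)\succeq Y'$. Since $(1-x)^2\le1-x^2$ at $x=\Omega_{ij}^2\in[0,1]$,
\[
\|Y-\bar Y\|_2^2\le\|Y\|_2^2-\|\bar Y\|_2^2.
\]
Since $\Tr(Y'(\bar Y-Y'))\ge0$, we also have $\|\bar Y-Y'\|_2^2\le\|\bar Y\|_2^2-\|Y'\|_2^2$. Therefore $\|Y-Y'\|_2^2\le2(\|Y\|_2^2-\|Y'\|_2^2)$. \qed

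\subsection{Proof of Theorem \ref{thm:common}}
(i) The entries of $G_\sigma$ are nonincreasing in $\sigma$ and their sum is at most $n^2$. So there are $\sigma_1<\dots<\sigma_m$, $m\le n^2+1$, such that each $G_\sigma$ is within $1$ of some $G_{\sigma_k}$ in operator norm. It suffices to find $H$ in the convex set $\mathcal C=\{H:H\succeq I+G_{\sigma_k}\text{ for all }k\}$.

Let $p$ be a positive definite diagonal matrix of trace one. Put $Y_k=\frac12p^{1/2}(I+G_{\sigma_k})p^{1/2}$, which has trace one, and $\operatorname{Ent}(Y)=-\Tr(Y\log Y)\in[0,L]$. For $k<l$ we have $Y_l=\Phi^2(Y_k)$ with $\Phi$ as above. Jensen's inequality gives
\[
\Tr(Y_k\log Y_l)\ge-\operatorname{Ent}(\Phi(Y_k))\ge-\operatorname{Ent}(Y_l).
\]
The first step is that of \citet{BDW}. The second holds because the spectrum of $\Phi(Y)$ is majorized by that of $Y$ \citep{BS}. Now sum the inequality $(\sqrt x-\sqrt y)^2\le x\log(x/y)-x+y$ over eigenvalues $x$ of $Y_k$ and $y$ of $Y_l$, weighted by the squared inner products of the eigenvectors. This yields
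\[
\|Y_k^{1/2}-Y_l^{1/2}\|_2^2\le\operatorname{Ent}(Y_l)-\operatorname{Ent}(Y_k).
\]
Each $Y_k^{1/2}$ is $Y_1^{1/2}$ plus at most $h=\lceil\log_2m\rceil$ increments over dyadic blocks of indices. By Cauchy--Schwarz, $Y_k\preceq(h+1)(Y_1+\Xi)$, where $\Xi$ is the sum of the squares of all dyadic increments. Each of the $h$ generations contributes at most $L$ to $\Tr\Xi$. Hence some $H\in\mathcal C$ has $\Tr(pH)\le b:=2(h+1)(1+hL)$.

Suppose that no $H\in\mathcal C$ had all diagonal entries below $3b$. By separation there would be a diagonal $p'\succeq0$ of trace one with $\Tr(p'H)\ge3b$ on $\mathcal C$. Taking $p=(p'+I/n)/2$ gives a contradiction.

(ii) For each $w\in\W$, apply Lemma~\ref{lem:cell} to the interval $\{\phi_w\le LD\}$, if it is nonempty. Its left endpoint is $0$, and $G_0=\one\one^\top$. By \eqref{eq:under}, whenever $(w,\sigma)$ lies under some $\mu\in\mathcal M_D$,
\[
wG_\sigma\preceq28(w\one\one^\top+I/L)+E_w,\qquad\operatorname{rank}E_w\le CDL^3.
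\]
Split $\int_0^{|\mu|}G_{\sigma_\mu(v)}dv$ over $(0,w_0]$ and the intervals $(w,2w]$. On the latter, $(w,\sigma_\mu(v))$ lies under $\mu$. Thus $G_\mu\preceq113I+C\one\one^\top+\sum_wE_w$. Take the span of $\one$ and the ranges of the $E_w$. \qed

\subsection{Proof of Theorem \ref{thm:band}}\label{sec:band}
Put $\delta'=\delta/10$ and $\bu=(u(Z_i))_{i\le n}$. We start with three facts that are also used for Theorem~\ref{thm:rad}.

\emph{The pooled sample.} Suppose that $(K,\lambda)$ $\gamma$-resolves $(P,Q)$ and $n\rho^2\ge4/\delta'$. With probability at least $1-4\delta'$,
\begin{equation}\label{eq:design}
\begin{gathered}
|\bu|^2\ge\frac{n\rho^2}2,\qquad \bu^\top(I+G_{K,\lambda})^{-1}\bu\le\frac{4\gamma}{\delta'}|\bu|^2,\\
\Tr S_{K,\lambda}\le\frac{1+\N_K(\lambda)}{\delta'},\qquad F(G_{K,\lambda})\le\frac{\I_K(\lambda)+\log(1+2/\lambda)}{\delta'}.
\end{gathered}
\end{equation}
The first bound is Chebyshev's inequality, as $|u|\le1$. The others follow from Markov's inequality, using the following expectations. Let $f$ attain \eqref{eq:resolve} and $\bar f=f-\E_Rf$. Then $\|\bar f\|^2_{\mathscr H_{1+K}}\le2\|f\|^2_{\mathscr H_K}$, so the ridge regression identity gives
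\[
\bu^\top(I+G_{K,\lambda})^{-1}\bu\le\sum_i(u-\bar f)^2(Z_i)+2n\lambda\|f\|^2_{\mathscr H_K}.
\]
The right side has mean at most $2n\gamma\rho^2$. Next, $\Tr S_{K,\lambda}$ and $F(G_{K,\lambda})$ are concave functions of the empirical second moment operator of the features $(1,K(\cdot,Z_i))$. The mean of this operator is their covariance, whose nonzero eigenvalues are the $\lambda_i$, plus a rank-one term of norm at most $2$. By Jensen's inequality, the numerators in the second line of \eqref{eq:design} bound the two expectations.

\emph{The signal.} Condition on $Z$. Suppose that $0\preceq S\preceq I$, $\max_iS_{ii}\le\frac14$ and $\bu^\top S\bu\ge\frac34|\bu|^2$. Let $S^\circ$ be $S$ with its diagonal removed, so that $\|S^\circ\|\le1$. Then $q_S(\eps)=\eps^\top S^\circ\eps$ has mean at least $|\bu|^2/2$. Its variance is at most $4|S^\circ\bu|^2+2\|S^\circ\|_2^2\le4|\bu|^2+2\Tr S$. Thus
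\begin{equation}\label{eq:signal}
|\bu|^2\ge C(1+\sqrt{\Tr S})\quad\Longrightarrow\quad\mathbb P\big(q_S(\eps)\ge|\bu|^2/4\mid Z\big)\ge1-\delta'.
\end{equation}

\emph{The threshold.} Call $\tau$ a \emph{null bound} for $T$ if $\mathbb P_\xi(T(Z,\xi)\ge\tau)\le\alpha\delta'/2$ for uniform signs $\xi$. If $T(Z,\eps)\ge\tau$, then with probability at least $1-\delta'$ at most $\alpha B/2$ of the resampled statistics reach $T(Z,\eps)$. In that case the test rejects.

\smallskip
We now find null bounds. Fix $Z$, $\lambda\in[1/n,1]$ and $D\ge1$. Put $w=1/(n\lambda)$, let $A_t$ be as in Theorem~\ref{thm:mono}, and let $\tilde A_t=A_t+w\one\one^\top$. Then $S_t:=S_{t,\lambda}=I-\tilde A_t^{-1}$. Consider only those $t$ with $\Tr S_t\le D$. The matrix $A_t^{-1}-\tilde A_t^{-1}$ is positive semidefinite, with rank one and norm at most one. Hence $v_t\in[0,2D]$, and Theorem~\ref{thm:mono}(ii) gives
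\begin{equation}\label{eq:coarse}
\|S_t-S_{t'}\|_2\le\sqrt{2|v_t-v_{t'}|}+2.
\end{equation}
Since $\log(1+x)\le(1+\log(1+n))x/(1+x)$ on $[0,n]$, we also have $\log\det A_t\in[0,CDL]$. Suppose that $t<t'$ and $b:=\log\det A_{t'}-\log\det A_t\le1$. By \eqref{eq:kl}, $y_i\in[\frac17,4]$ and $\sum_i(y_i-1)^2\le Cb$. In the factorization
\[
S_{t'}-S_t=(\tilde A_t^{-1}A_{t'}^{1/2})\,(I-A_{t'}^{-1/2}A_tA_{t'}^{-1/2})\,(A_{t'}^{1/2}\tilde A_{t'}^{-1}),
\]
the outer factors have norms at most $\sqrt7$ and $1$. Therefore
\begin{equation}\label{eq:fine}
\|S_t-S_{t'}\|_2\le C\sqrt b.
\end{equation}
By \eqref{eq:coarse} and \eqref{eq:fine}, the covering numbers of these matrices satisfy $\mathsf N(r)\le1+CD/r^2$ for $r\ge4$, and $\mathsf N(r)\le CDL/r^2$ for $r<4$. Lemma~\ref{lem:chaos} shows that for $x\ge1$, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:null}
\sup_{t:\ \Tr S_t\le D}q_{S_t}(\xi)\le C(\sqrt{Dx}+x+\ell).
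\end{equation}
Thus $C(\sqrt D+\ell)$ is a null bound for $T_{\lambda,D}$. Take $x=3\ell$ and a union bound over $\lambda\in\Lambda$ and dyadic $D\in[1,2n]$. This shows that a constant is a null bound for $T_{\rm ad}$.

For the power in (ii), round $\lambda$ down to an element of $\Lambda$. This preserves \eqref{eq:resolve} and at most doubles $\N_{K_t}(\lambda)$. In both parts, $S=S_{t,\lambda}\preceq G_{K_t,\lambda}$ then has diagonal entries at most $\frac14$. Take $\gamma=\delta'/16$. By \eqref{eq:design} and \eqref{eq:signal}, $q_S(\eps)\ge n\rho^2/8$ and $\Tr S\le(1+\N_{K_t}(\lambda))/\delta'$ with probability at least $1-5\delta'$. Under the stated conditions the statistic then exceeds its null bound. \qed

\subsection{Proof of Theorem \ref{thm:rad}}
The main work is the following statement about a fixed set of points.

\begin{lemma}\label{lem:main}
Let $L\le D\le2n$. There is a random finite family $\mathcal V_D$ of subspaces, each of dimension at most $C\sqrt L\,\ell^2D$, with the following properties.

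(a) For each $\mu\in\mathcal M_D$ and $f\in\El(G_\mu)$, with probability at least $1-\delta'$ some $V\in\mathcal V_D$ has $\dist(f,V)\le C$.

(b) For each realization of $\mathcal V_D$ and each $0\preceq\Gamma\preceq I$, with probability at least $1-L^{-2}$ over $\xi$,
\[
\max_{V\in\mathcal V_D}q_{\Gamma\Pi_V\Gamma}(\xi)\le CL^{1/4}\ell^{3/2}\sqrt D.
\]
\end{lemma}
\begin{proof}
Choose a finite set $\mathcal M\subset\mathcal M_D$ such that every $G_\mu$, $\mu\in\mathcal M_D$, is within $1$ in operator norm of some $G_{\mu'}$, $\mu'\in\mathcal M$. By \eqref{eq:ell}, it suffices to prove (a) for $\mu\in\mathcal M$.

\smallskip\emph{Step 1: cells.}
Put $m_0=L^{40}$, $m_{i+1}=m_i^2$ and $a_i=D/m_i$. Let $i_*$ be the first index with $a_i\le1$. Then $i_*\le C\ell$, and $m_i<D$ for $i<i_*$. For $i\le i_*$, an \emph{$i$-cell of weight $w\in\W$} is a nonempty set
\[
\{\sigma:ja_i\le\phi_w(\sigma)<(j+1)a_i\},\qquad j\in\mathbb Z,\quad 0\le ja_i\le L^2D.
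\]
It is an interval containing its left endpoint. Over all weights there are at most $m_i^2$ such cells. By \eqref{eq:under}, they cover every pair that lies under a measure with $F(G_\mu)\le LD$. They also cover all pairs $(w_0,\sigma)$, since $\phi_{w_0}\le L$.

Given such a pair $(w,\sigma)$, let $\sigma^{(i)}$ be the left endpoint of its $i$-cell $c$. Lemma~\ref{lem:cell} gives
\begin{equation}\label{eq:cell}
wG_\sigma\preceq28(wG_{\sigma^{(i)}}+I/L)+E_c,\qquad\operatorname{rank}E_c\le Ca_iL^2,
\end{equation}
where $E_c$ depends only on the cell and $E_c=0$ for $i=i_*$. Let $U_c$ be the range of $E_c$.

Put $\tau_0=2$ and $\tau_i=m_i^{1/16}$ for $i\ge1$. Call a subspace \emph{good} for $(w,\sigma)$ if it captures $wG_{\sigma^{(i)}}$ at level $130\tau_i$ for every $i\le i_*$. Let $F(G_\mu)\le LD$. For each $i$, apply Lemma~\ref{lem:stair} with $\tau=\tau_i$ to those left endpoints of $i$-cells that lie under $\mu$. The sum $V(\mu)$ of the resulting subspaces captures these endpoints at level $4\tau_i$. In particular, it is good for every pair under $\mu$. Moreover,
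\begin{equation}\label{eq:Vmu}
\dim V(\mu)\le CF(G_\mu)(\log^2m_0+i_*)\le C\ell^2F(G_\mu).
\end{equation}

\emph{Step 2: a shared subspace and a few exceptional weights.}
Let $\bar\mu$ be the random sum of $k=\lceil\sqrt L\rceil$ members of $\mathcal M$ given by Lemma~\ref{lem:ref}. By subadditivity, $F(G_{\bar\mu})\le kD$. By Markov's inequality there is an integer $s\asymp\sqrt L$ such that, for each $\mu\in\mathcal M$, the event $2h(\mu,\bar\mu)\le s$ has probability at least $1-\delta'$. Fix $\bar\mu$, and fix $\mu$ satisfying this inequality.

For $0<v\le|\mu|$, let $\sigma_v=\sigma_\mu(v)$. Let $w_v\in\W$ be the largest power of two not exceeding $\max\{v,W_{\bar\mu}(\sigma_v),w_0\}$. Then
\begin{equation}\label{eq:mass}
\int_0^{|\mu|}\frac{dv}{w_v}\le2h(\mu,\bar\mu)\le s.
\end{equation}
If $w_v\le\max\{W_{\bar\mu}(\sigma_v),w_0\}$, then $V(\bar\mu)$ is good for $(w_v,\sigma_v)$. Otherwise call the weight $w=w_v$ \emph{exceptional}. In that case $w\le v$, so $(w,\sigma_v)$ lies under $\mu$. Also, for $v'\in(w/2,w]$ we have $W_{\bar\mu}(\sigma_{v'})\le W_{\bar\mu}(\sigma_v)<w$. This interval therefore contributes at least $\frac12$ to $h(\mu,\bar\mu)$. Hence there are at most $s$ exceptional weights.

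For each exceptional $w$, let $c_w$ be the $0$-cell of weight $w$ containing $\sigma_\mu(w)$. Call the set of these cells the \emph{type} of $\mu$. For each type that occurs, fix a representative $\mu'\in\mathcal M$ of that type and put
\[
V'=V(\mu')+\sum_wU_{c_w},\qquad\dim V'\le C\ell^2D+Csa_0L^2\le C\ell^2D.
\]
We claim that $V'$ is good for each pair $(w,\sigma)$ under $\mu$ with $w$ exceptional. If $\sigma^{(i)}$ is at or to the left of the left endpoint of $c_w$, then $(w,\sigma^{(i)})$ lies under $\mu'$, and $V(\mu')$ suffices. Otherwise $\sigma^{(i)}\in c_w$. Since $V(\mu')$ captures the left endpoint of $c_w$ at level $8$, \eqref{eq:cell} gives the level $28\cdot9\le130\tau_i$. This proves the claim.

Thus $V(\bar\mu)+V'$ is good for all the pairs $(w_v,\sigma_v)$. Let $\Pi$ be the projection onto its orthogonal complement.

\smallskip\emph{Step 3: decomposing $f$.}
Write $f=G_\mu x$ with $x^\top G_\mu x\le1$. Put $\pi(dv)=dv/w_v$ and $b_v^2=w_vx^\top G_{\sigma_v}x$. Then
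\[
f=\int b_vf_v\,\pi(dv),\qquad f_v\in\El(w_vG_{\sigma_v}),\qquad\int b_v^2\,\pi(dv)\le1.
\]
By \eqref{eq:mass}, we may give $\pi$ total mass exactly $s$ by adding a dummy point, at which all vectors and matrices are zero. By \eqref{eq:ell} and \eqref{eq:cell}, for each $i\le i_*$ we have $f_v=g_{v,i}+e_{v,i}$, where
\[
g_{v,i}\in\El\big(28(w_vG_{\sigma_v^{(i)}}+I/L)\big)
\]
and $e_{v,i}$ lies in the space $U_c$ of the $i$-cell of $(w_v,\sigma_v)$. The least-norm decomposition is linear on each cell, so these choices are measurable. Goodness gives $|\Pi g_{v,i}|^2\le C\tau_i$. Since $e_{v,i_*}=0$,
\[
f_v=g_{v,0}+\sum_{i<i_*}d_{v,i},\qquad d_{v,i}=e_{v,i}-e_{v,i+1}=g_{v,i+1}-g_{v,i},\qquad|\Pi d_{v,i}|^2\le Cm_i^{1/8}.
\]
We approximate each integral by Maurey's empirical method \citep{Pisier}. If $|\Pi y_v|^2\le\tau$ for all $v$, and $v_1,\dots,v_r$ are i.i.d.\ from $\pi/s$, then
\begin{equation}\label{eq:maurey}
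\E\Big|\Pi\Big(\frac sr\sum_{j\le r}b_{v_j}y_{v_j}-\int b_vy_v\,d\pi\Big)\Big|^2\le\frac{s\tau}r.
\end{equation}

\emph{Step 4: the coarse term.}
Take $y_v=g_{v,0}$ and $r=s$. Put
\[
\hat g=\sum_jb_{v_j}g_{v_j,0},\qquad Y=\sum_jw_{v_j}G_{\sigma_{v_j}^{(0)}},\qquad Y'=\sum_jw_{v_j}G_{\sigma_{v_j}}.
\]
We have $\E Y'=G_\mu$, so $\E F(Y')\le D$. Also $\E\sum_jb_{v_j}^2\le1$. By Markov's inequality, some realization has $F(Y')\le4D$, $\sum_jb_{v_j}^2\le4$, and error at most $C$ in \eqref{eq:maurey}.

By \eqref{eq:kl}, at most $4a_0$ eigenvalues of $(I+LwG_\sigma)^{-1}(I+LwG_{\sigma^{(0)}})$ exceed $2$. Summing over the sample and using $s\le L$, we get $Y\preceq2Y'+2I+E$, where $E\succeq0$ has rank at most $4sa_0\le D$. So the span $U$ of the eigenvectors of $Y$ with eigenvalue above $4$ has dimension at most $4D/\log2+D\le7D$. By \eqref{eq:ell}, $\hat g\in2\El(28(Y+I))$, and hence $\dist(\hat g,U)\le C$. Therefore $\int b_vg_{v,0}\,d\pi$ is within $C$ of $V(\bar\mu)+V'+U$. The space $U$ is determined by a list of at most $s$ $0$-cells.

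\smallskip\emph{Step 5: the fine terms.}
For $i<i_*$, take $y_v=d_{v,i}$ and $r=r_i=\lceil L^3m_i^{1/8}\rceil$. By \eqref{eq:maurey}, $\int b_vd_{v,i}\,d\pi$ is within $C/L$ of $V(\bar\mu)+V'+U^i$. Here $U^i$ is a sum of at most $2r_i$ spaces $U_c$ of $i$-cells and $(i+1)$-cells. Since $L^5\le m_i^{1/8}$,
\[
\dim U^i\le Cr_ia_iL^2\le CDm_i^{-3/4},\qquad\log\#\{\text{possible }U^i\}\le Cr_iL\le Cm_i^{1/4}.
\]
Given $\bar\mu$, let $\mathcal V_D$ consist of all sums
\[
V(\bar\mu)+(V'+U)+U^0+\dots+U^{i_*-1}
\]
of spaces of the kinds described, with $\dim U\le7D$. The dimension bound follows from \eqref{eq:Vmu}. Adding the errors in Steps 4 and 5 proves (a).

\smallskip\emph{Step 6: the null fluctuations.}
The partial sums in the last display are nested subspaces. Write $\Pi_V$ as the sum of the successive differences of their projections. Each difference is a projection and depends only on the choices made up to that stage. Their ranks and numbers are bounded as follows.
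\begin{center}
\begin{tabular}{lll}
\hline
Space added & Rank & Logarithm of the number of choices so far\\
\hline
$V(\bar\mu)$ & $C\sqrt L\,\ell^2D$ & $0$\\
$V'+U$ & $C\ell^2D$ & $2s\log(m_0^2+1)\le C\sqrt L\,\ell$\\
$U^i$ & $CDm_i^{-3/4}$ & $Cm_i^{1/4}$\\
\hline
\end{tabular}
\end{center}
Conjugation by $\Gamma$ increases neither the trace nor the norm. Apply Lemma~\ref{lem:chaos} to each single matrix, with $x$ equal to the last column plus $3\ell$, and take a union bound. With probability at least $1-L^{-2}$, the maximum in (b) is at most
\[
C\Big(L^{1/4}\ell^{3/2}\sqrt D+\sqrt L\,\ell+\sum_{i<i_*}\big(\sqrt D\,m_i^{-1/4}+m_i^{1/4}\big)\Big).
\]
The last sum is $O(\sqrt D)$ because $m_i<D$. Since $D\ge L$, the first term dominates.
\end{proof}

Let $H$ be as in Theorem~\ref{thm:common}(i), and put $\Gamma=I-(I+2H/L^4)^{-1}$. With $D$ ranging over the numbers $L,2L,4L,\dots$ not exceeding $2n$, define
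\begin{equation}\label{eq:Trad}
T_{\rm rad}=\max_D\ \max_{V\in\mathcal V_D}\ D^{-1/2}q_{\Gamma\Pi_V\Gamma}.
\end{equation}
The families $\mathcal V_D$ are drawn once, independently of the signs given $Z$.

To make this construction measurable, divide the configurations $Z$ into countably many classes, according to the zero pattern of $(\psi(Z_i,Z_j))$ and the integers $\lfloor n^2\log\psi(Z_i,Z_j)\rfloor$. Build $\Gamma$ and $\mathcal V_D$ from one fixed representative of each class. Since $|e^{-\sigma a}-e^{-\sigma b}|\le|\log(a/b)|$, passing to the representative moves $G_\mu$ by at most $1/n$ in operator norm when $|\mu|\le1$. So $F(G_\mu)$ changes by at most $1$, and $\bu^\top(I+G_\mu)^{-1}\bu$ by a factor of at most $2$.

By Lemma~\ref{lem:main}(b), $CL^{1/4}\ell^{3/2}$ is a null bound for $T_{\rm rad}$. Now let $K$, with mixing measure $\nu$, and $\lambda$ be as in the theorem. Then $G_{K,\lambda}=G_\mu$, where $\mu$ is $(n\lambda)^{-1}$ times the sum of $\nu$ and a unit mass at $0$. In particular $|\mu|\le2/L^4$. Work on the event \eqref{eq:design} and pass to the representative. As $F(G_\mu)\le\Tr G_\mu\le n$, we have $\mu\in\mathcal M_D$ for some listed $D\le C(\I_K(\lambda)+L)$. Moreover,
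\[
\bu\in\kappa|\bu|\,\El(I+G_\mu),\qquad\kappa^2=8\gamma/\delta'.
\]
By \eqref{eq:ell} and Lemma~\ref{lem:main}(a), with probability at least $1-\delta'$ some $V\in\mathcal V_D$ has $\dist(\bu,V)\le C\kappa|\bu|$. Since $G_\mu\preceq2H/L^4$, we also have $|\bu-\Gamma\bu|\le\kappa|\bu|$. For small $\gamma$, the matrix $S=\Gamma\Pi_V\Gamma$ therefore satisfies $\bu^\top S\bu\ge\frac34|\bu|^2$. Finally $S\preceq\Gamma\preceq2H/L^4$, so its diagonal entries are at most $C/L\le\frac14$. By \eqref{eq:signal}, $T_{\rm rad}\ge n\rho^2/(8\sqrt D)$ with conditional probability at least $1-\delta'$, and this exceeds the null bound. The total failure probability is at most $7\delta'$. \qed

\subsection{Proof of Corollaries \ref{cor:poly} and \ref{cor:exp}}
For $x>0$ we have $\lambda/(x+\lambda)\le\gamma/2+(2\lambda/(\gamma x))^{2\theta}$. So $\|\T_K^{-\theta}u\|\le1$ and $\rho^2\ge\Delta$ imply \eqref{eq:resolve} with $\lambda=c\Delta^{1/(2\theta)}$. The assumptions on $\theta$ give $\lambda\ge L^4/n$.

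Under polynomial decay, $\N_K(\lambda)\le\I_K(\lambda)\le C\Delta^{-1/(2\theta\beta)}$. The conditions of Theorems~\ref{thm:band} and \ref{thm:rad} then follow from $n\Delta\ge Cb_n\Delta^{-1/(4\theta\beta)}$. In case (ii), apply Theorem~\ref{thm:band} to $(K_t,\lambda/a)$. Under exponential decay, use $\N_K(\lambda)\le CL$ instead. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}
\emph{Upper bounds.} Parts (i)--(iii) follow from Corollary~\ref{cor:poly}. For (iv), the entries of each one-coordinate Gram matrix are monotone in $\sigma_r$. So the parameters split into at most $(n^3+1)^d$ classes, within which the product Gram matrix varies by at most $d/n$ in entrywise $\ell^1$ norm. For $\lambda\ge1/n$, the statistic $q_{S_{K,\lambda}}$ varies by at most $2d$ within a class. A union bound gives the null bound $C_d(\sqrt{DL}+L)$ for the analogue of $T_{\lambda,D}$. The rest of Section~\ref{sec:band} and the proof of Corollary~\ref{cor:poly} apply unchanged.

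\smallskip\emph{A prior.} Let $\Delta=c_0(b_n/n)^{4\theta\beta/(4\theta\beta+1)}$, where $b_n$ is the claimed lower bound and $c_0$ is small. Put $\lambda=2(2\Delta)^{1/(2\theta)}$. The measure $R$ has one heavy atom and $sg$ components. Each component has $2k$ atoms of equal mass, at least $\lambda$, arranged in pairs. We will have $sk\asymp\lambda^{-1/\beta}$.

Divide the components into $s$ groups of size $g$. Select one uniformly from each group, and call the selected set $\mathcal A$. On each pair in a selected component, let $u$ take opposite values, with an independent uniform sign, so that the pair contributes $2\Delta/(sk)$ to $\|u\|^2$. Elsewhere put $u=0$. Then $\E_Ru=0$, $\|u\|^2=2\Delta$ and $\|u\|_\infty^2\le C\lambda^{2\theta-1+1/\beta}\to0$. Take $dP=(1+u)dR$ and $dQ=(1-u)dR$.

Let $u',\mathcal A'$ be an independent copy. Under $P=Q=R$, the second moment of the mixture likelihood ratio is
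\[
\E(1+\langle u,u'\rangle)^{N+M}\le\E e^{x|\mathcal A\cap\mathcal A'|}\le\exp\Big(\frac sg(e^x-1)\Big),\qquad x=\frac{2(N+M)^2\Delta^2}{s^2k}\le\frac{Cc_0b_n^2}s,
\]
where we used $\cosh y\le e^{y^2/2}$. In the four parts we will have, respectively,
\[
s=g=1;\qquad s=1,\ g\asymp L;\qquad s=g\asymp\sqrt L;\qquad s=1,\ g\ge n^c.
\]
In each case, for small $c_0$, the second moment is below $1+(1-\alpha-\delta)^2$. The total variation distance between the mixture and the null is then below $(1-\alpha-\delta)/2$.

\smallskip\emph{Passing to a limit.} We place the atoms at points depending on $\eta>0$, and choose kernels $K_{\mathcal A,\eta}$ in the family that converge on the atoms as $\eta\to0$. It suffices to verify two properties of the limiting centered operator $\T$:
\begin{equation}\label{eq:two}
\lambda_m(\T)\le\tfrac12m^{-\beta}\ \text{ for all }m,\qquad u\text{ lies in the span of eigenvectors with eigenvalue}\ge\lambda.
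\end{equation}
Indeed, let $u_\eta$ be the projection of $u$ onto the eigenvectors of $\T_{K_{\mathcal A,\eta}}$ with eigenvalue at least $\lambda/2$. The number of atoms and of prior outcomes is finite, so $u_\eta\to u$ uniformly. Also $\E_Ru_\eta=0$ and $\|\T_{K_{\mathcal A,\eta}}^{-\theta}u_\eta\|^2\le2\Delta(\lambda/2)^{-2\theta}=1$. For small $\eta$ the resulting pairs lie in $\mathcal P_\Delta(\K)$, and the total variation distance stays below $1-\alpha-\delta$. No level-$\alpha$ test then has power $1-\delta$ on all of them.

\smallskip\emph{Parts (i)--(iii).} We work on a line, with the heavy atom at $0$. Component $j$ is $\{\eta^j,2\eta^j,\dots,2k\eta^j\}$, and each of its atoms has mass $2^j\lambda$. In (i), use only $j=0$. In (ii) and (iii), use $j=1,\dots,sg$, where $sg\asymp L$ and $2^{sg}\le\lambda^{-(1-1/\beta)/2}$. Put $k=\lfloor c_1\lambda^{-1/\beta}/s\rfloor$, with $c_1$ small. The total mass of the components tends to zero. Let
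\[
K_{\mathcal A,\eta}=\sum_{j\in\mathcal A}2^{-j}\exp(-\eta^{-2j-1}\psi).
\]
This kernel belongs to the required family. Its $j$th exponential converges to $\one\{x=y\notin B_j\}+\one\{x,y\in B_j\}$, where $B_j$ consists of $0$ and the components after $j$.

The limiting uncentered operator is thus a diagonal operator plus one of rank at most $s$. On component $i$ the diagonal entry is $\lambda\sum_{j\in\mathcal A,\,j\ge i}2^{i-j}$, which is at least $\lambda$ if $i\in\mathcal A$. The restriction of $u$ to a component is orthogonal to constants and to every $\one_{B_j}$. This gives the second property in \eqref{eq:two}.

For each integer $r\ge0$, at most $2ksr$ diagonal entries exceed $2^{1-r}\lambda$, and centering does not increase eigenvalues. If $s+2ksr<m\le s+2ks(r+1)$, it follows that
\[
m^\beta\lambda_m(\T)\le(3c_1(r+1))^\beta2^{1-r}\le\tfrac12
\]
for small $c_1$. For $m\le s$, use $\operatorname{Var}_R(\one_{B_j})\le4k2^j\lambda$. This gives $\|\T\|\le2\lambda+4ks\lambda=o(s^{-\beta})$.

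\smallskip\emph{Part (iv).} We work in a coordinate plane, with the heavy atom at the origin. Let $p$ be the largest even integer with $(2p^2)^\beta\lambda\le\frac12$. Put $2k=p^2$ and $g=\lfloor p^{1-1/\beta}\rfloor$. Component $j\le g$ is the grid
\[
\{(j+a\eta^j,\ j+b\eta^{g+1-j}):\ a,b\in\{1,\dots,p\}\},
\]
with atoms of mass $\lambda$. The total mass of the components is $gp^2\lambda\le p^{3-1/\beta-2\beta}\to0$. For $\mathcal A=\{j\}$, take $\sigma_1=\eta^{-2j-1}$ and $\sigma_2=\eta^{-2(g+1-j)-1}$.

The limiting kernel is the indicator that two atoms lie in the same block of a partition. This partition splits component $j$ into single atoms, each earlier component into $p$ columns, and each later component into $p$ rows. So $u$ is an eigenvector with eigenvalue $\lambda$. The uncentered eigenvalues are the masses of the blocks. Hence $\lambda_m(\T)\le p\lambda$ for $2\le m\le gp$, $\lambda_m(\T)\le\lambda$ for $gp<m\le2p^2$, and $\lambda_m(\T)=0$ for larger $m$. Also $\lambda_1(\T)\le\Tr\T\le2gp^2\lambda\to0$. Since $(gp)^\beta p\le p^{2\beta}$, \eqref{eq:two} holds. \qed

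\appendix
\section{Technical results}
The first lemma is the Hanson--Wright inequality \citep{RV}, combined with chaining for mixed tails \citep[Theorem 3.5]{Dirksen} and the usual entropy bounds on the chaining functionals.

\begin{lemma}\label{lem:chaos}
Let $\mathcal S$ be a set of matrices with $0\preceq S\preceq I$ and $\Tr S\le D$, and let $\mathsf N(r)$ be its covering numbers in $\|\cdot\|_2$. For uniform signs $\xi$ and $x\ge1$, with probability at least $1-e^{-x}$,
\[
\sup_{S\in\mathcal S}q_S(\xi)\le C\Big(\int_0^{2\sqrt D}\sqrt{\log\mathsf N(r)}\,dr+\int_0^1\log\mathsf N(r)\,dr+\sqrt{Dx}+x\Big).
\]
\end{lemma}

The next lemma carries the Rademacher--Menshov argument over to the cone of positive definite matrices.

\begin{lemma}\label{lem:max}
Let $A_1,\dots,A_m\succ0$ satisfy $\Tr(A_l^{-1}A_k)\le n$ for $k\le l$. Put $b=\log\det A_m-\log\det A_1$. For every $\tau\ge2$ there is $E\succeq0$, of rank at most $Cb(\log m/\log\tau)^2$, such that $A_k\preceq\tau A_m+E$ for all $k$.
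\end{lemma}
\begin{proof}
For $A,Y\succ0$, let $y_i$ be the eigenvalues of $A^{-1}Y$. Put $d(A,Y)^2=\sum_i\log^2y_i$ and $d_+(Y|A)^2=\sum_i(\log y_i)_+^2$. We need three properties.

First, $d_+(A_k|A_l)^2\le2(\log\det A_l-\log\det A_k)$ for $k\le l$. This follows from \eqref{eq:kl}, since $y-1-\log y\ge\frac12\log^2y$ for $y\ge1$.

Second, $d_+(Y'|A)\le d_+(Y'|Y)+d_+(Y|A)$. Indeed, the logarithms of the singular values of a product are majorized by the sum of the ordered logarithms for its factors \citep[Theorem III.4.5]{Bh97}. Apply this to $(Y'^{1/2}Y^{-1/2})(Y^{1/2}A^{-1/2})$, and use that $x\mapsto|x_+|$ is symmetric, convex and subadditive.

Third, for any $Y_1,Y_2\succ0$ there is $Y\succeq Y_1,Y_2$ with
\[
d_+(Y|A)^2\le d_+(Y_1|A)^2+d_+(Y_2|A)^2.
\]
By congruence, assume $A=I$. Raise the eigenvalues of $Y_j$ that are below $1$ to $1$, so that $d_+(Y_j|I)=d(I,Y_j)$. Let $Y_0$ be the geometric mean of $Y_1$ and $Y_2$. Then $Y_1=Y_0^{1/2}e^XY_0^{1/2}$ and $Y_2=Y_0^{1/2}e^{-X}Y_0^{1/2}$ for a symmetric $X$. The function $d$ is a metric, and it satisfies the semi-parallelogram law \citep[Section 6.1]{Bh07}:
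\[
d(I,Y_0)^2+\|X\|_2^2\le\tfrac12\big(d(I,Y_1)^2+d(I,Y_2)^2\big).
\]
The matrix $Y=Y_0^{1/2}\exp((X^2)^{1/2})Y_0^{1/2}$ dominates $Y_1$ and $Y_2$, and $d(I,Y)\le d(I,Y_0)+\|X\|_2$. Squaring proves the third property.

Pad the sequence to length $2^h$, $h=\lceil\log_2m\rceil$, by repeating $A_m$. For a dyadic block $J$, let $A_J$ be its last member. We construct $Y_J$ dominating all its members, and put $e_J=d_+(Y_J|A_J)$. For singletons take $Y_J=A_J$. If $J$ has halves $J_1<J_2$, the second and third properties give $Y_J$ with
\[
e_J^2\le\big(e_{J_1}+d_+(A_{J_1}|A_J)\big)^2+e_{J_2}^2.
\]
By the first property and Minkowski's inequality, $(\sum_Je_J^2)^{1/2}$ grows by at most $\sqrt{2b}$ from one generation to the next. The final matrix $Y$ thus has $d_+(Y|A_m)^2\le2bh^2$. So at most $2bh^2/\log^2\tau$ eigenvalues of $A_m^{-1}Y$ exceed $\tau$. Take $E=A_m^{1/2}(A_m^{-1/2}YA_m^{-1/2}-\tau I)_+A_m^{1/2}$.
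\end{proof}

\begin{lemma}\label{lem:cell}
Let $c$ be an interval containing its left endpoint $\sigma_c$, on which $\phi_w$ increases by at most $a\le n^2$. There is $E\succeq0$, of rank at most $CaL^2$, such that $wG_\sigma\preceq28(wG_{\sigma_c}+I/L)+E$ for all $\sigma\in c$. If $a\le1$, one can take $E=0$.
\end{lemma}
\begin{proof}
Write $A(\sigma)=I+LwG_\sigma$. By \eqref{eq:kl}, $A(\sigma)\preceq7A(\sigma')$ whenever $\sigma'\le\sigma$ and $\phi_w(\sigma)-\phi_w(\sigma')\le1$. This settles the case $a\le1$. In general, there are $\sigma_c=\sigma_1<\dots<\sigma_m$ in $c$, with $m\le a+1$, such that each $A(\sigma)$ is dominated by some $7A(\sigma_k)$. Lemma~\ref{lem:max} gives $A(\sigma_k)\preceq2A(\sigma_m)+E_1$, where $E_1$ has rank at most $CaL^2$. By \eqref{eq:kl}, at most $6a$ eigenvalues of $A(\sigma_m)^{-1}A(\sigma_1)$ are below $\frac12$. So $A(\sigma_m)\preceq2A(\sigma_1)+E_2$, where $E_2\succeq0$ has rank at most $6a$. Combine these bounds and divide by $L$.
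\end{proof}

\begin{lemma}\label{lem:stair}
Let $(w_k,\sigma_k)$, $k\le m$, lie under $\mu$, and let $\tau\ge2$. One subspace of dimension at most $CF(G_\mu)\{1+\log^2(m+1)/\log^2\tau\}$ captures every $w_kG_{\sigma_k}$ at level $4\tau$.
\end{lemma}
\begin{proof}
For each distinct weight $w$ among the $w_k$, draw $v_w$ uniformly from $(w/2,w]$. Let $\tilde\mu$ put mass $w/2$ at each $\sigma_\mu(v_w)$. These intervals are disjoint, so $\E G_{\tilde\mu}\preceq G_\mu$. By concavity, some realization has $F(G_{\tilde\mu})\le F(G_\mu)$. Fix it, and define
\[
A(t)=I+\int_{[t,\infty)}G_{\sigma-t}\,d\tilde\mu(\sigma).
\]
For $t_k=\sigma_\mu(v_{w_k})-\sigma_k\ge0$, we have $w_kG_{\sigma_k}\preceq2A(t_k)$. For $t>t'$, we have $A(t')\succeq\Omega\circ\Omega\circ A(t)$ with $\Omega=G_{(t-t')/2}$. Hence \eqref{eq:key} gives $\Tr(A(t')^{-1}A(t))\le n$.

Order the $t_k$ decreasingly and append $0$. Lemma~\ref{lem:max} gives $A(t_k)\preceq\tau(I+G_{\tilde\mu})+E$ for all $k$, with $b\le F(G_\mu)$. Take the span of the range of $E$ and of the eigenvectors of $G_{\tilde\mu}$ with eigenvalue above $1$. There are at most $F(G_\mu)/\log2$ such eigenvectors.
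\end{proof}

The last lemma uses the argument by exchangeability and minimax duality that yields stable lotteries in committee selection \citep{Cheng}.

\begin{lemma}\label{lem:ref}
Let $\mathcal M$ be a finite set of measures of mass at most $1$, and let $1\le k\le n$. Put
\[
h(\mu,\bar\mu)=\int_0^{|\mu|}\frac{dv}{\max\{v,\ W_{\bar\mu}(\sigma_\mu(v)),\ w_0\}}.
\]
There is a random sum $\bar\mu$ of $k$ members of $\mathcal M$ such that $\E h(\mu,\bar\mu)\le CL/k$ for every $\mu\in\mathcal M$.
\end{lemma}
\begin{proof}
Take any $\mu_0,\dots,\mu_k\in\mathcal M$, and let $\bar\mu_j=\sum_{l\ne j}\mu_l$. For $y>0$, let $O_j(y)$ be the set of $v\in(0,|\mu_j|]$ with $\max\{v,W_{\bar\mu_j}(\sigma_{\mu_j}(v))\}\le y$. Pick a point $v_j$ in each nonempty $O_j(y)$, and let $j_0$ minimize $\sigma_{\mu_j}(v_j)$, with minimum $\sigma_*$. Then $v_j\le W_{\mu_j}(\sigma_*)$ for each $j$. Hence
\[
\sum_jv_j\le v_{j_0}+W_{\bar\mu_{j_0}}(\sigma_*)\le2y.
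\]
The sets $O_j(y)$ therefore have total length at most $\min(2y,k+1)$, and
\[
\sum_{j=0}^kh(\mu_j,\bar\mu_j)\le\int_{w_0}^\infty\frac{\min(2y,k+1)}{y^2}\,dy\le CL.
\]
If the $\mu_j$ are i.i.d.\ from any distribution on $\mathcal M$, symmetry gives $\E h(\mu_0,\bar\mu_0)\le CL/k$. Von Neumann's minimax theorem, applied to the finite game on $\mathcal M\times\mathcal M^k$, completes the proof.
\end{proof}
\end{document}
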